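# Linear Output-Feedback Stabilization from Noisy Data Has No Exact SDP and Is Undecidable at the Noise Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when noisy input-state-output data suffice to stabilize an unknown linear system by a linear time-invariant output-feedback controller of any finite order. Each noise sample is bounded in the Euclidean norm, and the controller must stabilize every controllable and observable plant consistent with the data. Data-based linear quadratic Gaussian (LQG) designs and other semi-definite programs (SDPs) give sufficient conditions.

Three results describe the exact answer. First, under rank conditions on the data and the output matrix, the threshold for the process-noise bound is characterized by a sequence of finite-horizon tests and can be computed to any accuracy. Second, this threshold is not a semialgebraic function of the data, already in one fixed dimension. Hence no finite system of linear or bilinear matrix inequalities built algebraically from the data is necessary and sufficient. Third, no algorithm decides from rational data whether a stabilizing controller exists, and the required controller order has no computable bound. The undecidable instances have their noise bound exactly at the threshold.

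## I. Introduction

Feedback from measured outputs is classically designed by joining a state estimator to a state-feedback gain. When the model is known, this loses nothing: if any linear controller stabilizes the plant, then the LQG controller does, and its order equals that of the plant. Data-driven control seeks comparable statements when only a recorded trajectory is available.

A common setting is that states are recorded offline while only outputs are measured online. For noise-free data, an exact condition for stabilization is given in [2]. For noisy data, Liu *et al.* [1] compute a regulator gain and a Kalman gain from data-based SDPs, and state stability guarantees for sufficiently small noise. Conditions that are exact *for a common Lyapunov function*, under energy bounds on the noise, are known for state feedback [3], for output feedback from state data [4], and for input-output models [5], [6]. Exact noise limits for scalar experiments are studied in [7].

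These results leave a basic question open. How much noise can the data contain before *no* linear controller works, and is there a data-based SDP that detects this?

The goal of this paper is to answer that question under the assumptions of [1]. The main tool is an encoding of polynomial equations in unknown transfer functions. Given such equations, we construct a noisy trajectory for which every stabilizing controller contains a solution among its entries.

The closest negative results come from robust control. Blondel and Gevers [8] proved that simultaneous stabilizability of three plants is "rationally undecidable". This means that it has no semialgebraic description, and it does not exclude algorithms. Algorithmic undecidability is known for arbitrarily switching dynamics [9]. Static output feedback is NP-hard [10], but it is decidable, as is the design problem at any fixed controller order. Here the plant is constant in time, and the uncertainty set is the convex set produced by one persistently exciting experiment.

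The contributions are the following.

- **c1)** Under two rank conditions, the noise threshold over linear time-invariant controllers of all orders is characterized and shown to be computable (Theorem 3 and Corollary 1).
- **c2)** Whether such a controller exists is undecidable, on instances whose noise bound equals the threshold (Theorem 5).
- **c3)** The threshold is not semialgebraic. No data-based SDP is exact, even if it is allowed to err at the threshold (Theorem 6).

*Notation:* The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $M'$ the transpose, and $M^\dagger$ the right pseudo-inverse. Transfer functions are written in the delay variable $\lambda=z^{-1}$, and $\mathbb D=\{|\lambda|<1\}$. The field of real rational functions is $\mathbb R(\lambda)$. Controllers, and solutions of the equations below, always have real Taylor coefficients.

## II. Preliminaries and Problem Formulation

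### A. Problem formulation

Consider the system

$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad y(t)=Cx(t)+v(t),\tag{1}$$

with $x\in\mathbb R^{n_x}$, $u\in\mathbb R^{n_u}$ and $y\in\mathbb R^{n_y}$. The first three assumptions are those of [1].

**Assumption 1 (Minimality).** $(A,B)$ is controllable and $(A,C)$ is observable.

**Assumption 2 (Offline data).** The matrices in (1) are unknown. One trajectory $x_{[0,T]}$, $u_{[0,T-1]}$, $y_{[0,T-1]}$ is recorded. Its input is persistently exciting of order $n_x+1$, that is, its block Hankel matrix of depth $n_x+1$ has full row rank.

**Assumption 3 (Bounded noise).** $\|w(t)\|\le\bar w$ and $\|v(t)\|\le\bar v$ for all $t$.

We regard $\bar v$ as part of the data and vary $\bar w$. Write $\varphi(t)=[x(t)'\ u(t)']'$ and $\Theta=[A\ B]$, and define the residual

$$\varepsilon(\Theta)=\max_{0\le t<T}\|x(t+1)-\Theta\varphi(t)\|.$$

A matrix $C$ is *consistent* if $\|y(t)-Cx(t)\|\le\bar v$ for $0\le t<T$. The plants that explain the data form the set

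$$\Sigma(\bar w)=\{(\Theta,C):\ \varepsilon(\Theta)\le\bar w,\ C\text{ consistent}\}.$$

**Assumption 4 (Rank conditions).** The matrix $\Phi_0=[\varphi(0)\cdots\varphi(T-1)]$ has full row rank. A consistent $C$ exists, and every consistent $C$ has full row rank.

Under Assumption 4, $\Sigma(\bar w)$ is compact. We allow controllers of any finite order,

$$x_c(t+1)=A_cx_c(t)+B_cy(t),\qquad u(t)=C_cx_c(t)+D_cy(t),\tag{2}$$

with closed-loop matrix

$$\mathcal A=\begin{bmatrix}A+BD_cC&BC_c\\B_cC&A_c\end{bmatrix}.$$

A controller *stabilizes* a plant if $\mathcal A$ is Schur stable. The data-based LQG controller of [1] has the form (2), and its guarantees are derived there from Schur stability of $\mathcal A$.

**Definition 1 (Informativity and threshold).** The data are *informative at level* $\bar w$ if one controller (2) stabilizes every minimal plant in $\Sigma(\bar w)$. The *noise threshold* $w_*$ is the supremum of the levels at which one controller stabilizes all of $\Sigma(\bar w)$, with $w_*=0$ if there are none.

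**Problem 1.** Given the data and $\bar w$, determine whether the data are informative at level $\bar w$.

### B. Closed-loop responses

For a formal power series $K(\lambda)=\sum_{t\ge0}K_t\lambda^t$ and a plant $(\Theta,C)$, define

$$\Psi=\begin{bmatrix}\Psi_x\\\Psi_u\end{bmatrix}=\begin{bmatrix}I\\KC\end{bmatrix}\big(I-\lambda(A+BKC)\big)^{-1}=\sum_{t\ge0}\Psi_t\lambda^t.$$

Each $\Psi_t$ is a polynomial in the plant matrices and $K_0,\dots,K_t$. We call $K$ *tempered* for the plant if $\Psi$ converges on $\mathbb D$.

The controller (2) has $K=D_c+\lambda C_c(I-\lambda A_c)^{-1}B_c$. This series is tempered whenever $\mathcal A$ has spectral radius at most one. Moreover,

$$\det(I-\lambda\mathcal A)=\det(I-\lambda A_c)\,\det\big(I-\lambda(A+BKC)\big).\tag{3}$$

Replacing $\Theta$ by $\Theta+\Xi$ has the effect

$$\Psi\mapsto\Psi(I-\lambda\Xi\Psi)^{-1},\qquad \det(I-\lambda\mathcal A)\mapsto\det(I-\lambda\mathcal A)\det(I-\lambda\Xi\Psi).\tag{4}$$

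**Remark 1.** For fixed $C\neq0$, minimal plants are dense in the space of matrices $\Theta$. A controller that stabilizes all minimal plants in $\Sigma(\bar w)$ therefore gives spectral radius at most one for every plant in $\Sigma(\bar w)$ with $\varepsilon(\Theta)<\bar w$. In particular, it is tempered for these plants.

### C. Relevant classical results

We use the following facts from real algebraic geometry [11]. A set defined by polynomial inequalities and real quantifiers is semialgebraic. Sentences of this kind with rational coefficients are decidable (Tarski). A positive semialgebraic function of $\alpha$ is asymptotic to $c\alpha^p$ as $\alpha\downarrow0$, for some $c>0$ and rational $p$.

**Theorem 1 (Denef [12]).** No algorithm decides whether a finite system of polynomial equations with coefficients in $\mathbb Z[\lambda]$ has a solution in $\mathbb R(\lambda)$.

**Theorem 2 (Landau–Carathéodory; see [13]).** For $0<\alpha<1$, let $L(\alpha)$ be the supremum of $|f'(0)|$ over holomorphic $f:\mathbb D\to\mathbb C\setminus\{0,1\}$ with $f(0)=\alpha$. It is attained by the universal covering map $f_\alpha$ with $f_\alpha(0)=\alpha$ and $f_\alpha'(0)>0$, whose Taylor coefficients are real. Moreover, $L(\alpha)\sim2\alpha\log(1/\alpha)$ as $\alpha\downarrow0$.

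## III. The Exact Noise Threshold

A stabilizing controller certifies that data are informative. To certify the opposite, one must exclude controllers of all orders. This section does so with finite-horizon tests.

Let $R=\max_t\|\varphi(t)\|$. The test $\mathcal T_k(\bar w)$ asks for matrices $K_0,\dots,K_k$ such that

$$\big(\bar w-\varepsilon(\Theta)\big)\|\Psi_t\|\le4R(t+1)\qquad\text{for all }t\le k\text{ and }(\Theta,C)\in\Sigma(\bar w).\tag{5}$$

**Theorem 3 (Characterization of $w_*$).** Under Assumption 4, the following are equivalent for $\bar w>0$:

- (a) $\bar w\le w_*$;
- (b) $\mathcal T_k(\bar w)$ is feasible for every $k$;
- (c) one power series $K$ is tempered for all plants in $\Sigma(\bar w)$ with $\varepsilon(\Theta)<\bar w$.

The proof uses the slit-domain argument from gain-margin theory [14], and implements a controller through its closed-loop responses as in [15].

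*Proof.* If no $\Theta$ has $\varepsilon(\Theta)<\bar w$, all three statements hold trivially. Otherwise fix such a plant $(\Theta^0,C^0)\in\Sigma(\bar w)$, with response $\Psi^0$. Then

$$K=\Psi_u^0(\Psi_x^0)^{-1}(C^0)^\dagger,\qquad\Psi_x^0(0)=I.\tag{6}$$

Hence bounds on $\Psi^0_0,\dots,\Psi^0_t$ give a bound on $K_t$.

(a)⇒(b). Take $w_j\uparrow\bar w$ with $w_j<\bar w$, and a controller stabilizing $\Sigma(w_j)$. Consider a plant in $\Sigma(w_j)$ with $s=(w_j-\varepsilon(\Theta))/R>0$, and real unit vectors $a,b$. For $|\tau|\le s$, the plant $(\Theta+\tau ba',C)$ lies in $\Sigma(w_j)$.

By (4), the function $s\lambda\,a'\Psi(\lambda)b$ omits $(-\infty,-1]\cup[1,\infty)$ on $\mathbb D$, and it vanishes at $0$. The map $z\mapsto2z/(1+z^2)$ sends $\mathbb D$ conformally onto the complement of these two rays. The Schwarz lemma gives

$$|a'\Psi(\lambda)b|\le\frac{2}{s(1-|\lambda|^2)}.$$

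Cauchy's estimate on $|\lambda|^2=t/(t+1)$, or evaluation at $0$ if $t=0$, yields $\|\Psi_t\|\le4(t+1)/s$. Thus (5) holds at level $w_j$. By (6), each coefficient $K_t$ stays bounded as $j\to\infty$. A subsequential limit satisfies (5) at level $\bar w$.

(b)⇒(c). By (6), each coefficient $K_t$ of a solution of $\mathcal T_k(\bar w)$ is bounded independently of $k\ge t$. A diagonal subsequence gives a series satisfying (5) for all $t$. When $\varepsilon(\Theta)<\bar w$, the coefficients $\Psi_t$ then grow at most linearly, so $\Psi$ converges on $\mathbb D$.

(c)⇒(a). For a plant in $\Sigma(\bar w)$ with $\varepsilon(\Theta)<\bar w$, a Schur complement and (6) give

$$\chi(\lambda):=\det\begin{bmatrix}I-\lambda A&-\lambda B\Psi_u^0\\-(C^0)^\dagger C&\Psi_x^0\end{bmatrix}=\frac{\det\Psi_x^0}{\det\Psi_x}.\tag{7}$$

The block determinant is holomorphic on $\mathbb D$. Exchanging the two plants shows that $1/\chi$ is holomorphic too. So $\chi$ has no zero in $\mathbb D$.

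Let $w_1<\bar w$. By compactness there is $r\in(0,1)$ such that $\varepsilon(\Theta/r)<\bar w$ for all plants in $\Sigma(w_1)$. For the plants $(\Theta/r,C)$, the determinant (7) is uniformly bounded away from zero on $|\lambda|\le r$. This remains true when $\Psi_x^0,\Psi_u^0$ are replaced by Taylor polynomials $P_x,P_u$ of high enough degree.

Since $P_x(0)=I$, the recursion

$$P_x(r\lambda)\vartheta=(C^0)^\dagger y,\qquad u=P_u(r\lambda)\vartheta$$

is a controller (2) whose state consists of past values of $\vartheta$. For the plant $(\Theta,C)$, its polynomial $\det(I-\lambda\mathcal A)$ is the truncated determinant (7) of $(\Theta/r,C)$, evaluated at $r\lambda$. This has no zero for $|\lambda|\le1$. Hence $w_1\le w_*$ for every $w_1<\bar w$. ∎

**Corollary 1 (Computability).** Under Assumption 4, the data are informative if $\bar w<w_*$ and not informative if $\bar w>w_*$. For rational inputs, one algorithm solves Problem 1 whenever $\bar w\ne w_*$, and $w_*$ can be computed to any accuracy.

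*Proof.* The case $\bar w<w_*$ follows from the definition. If the data are informative at a level $\bar w>0$, Remark 1 gives (c), so $\bar w\le w_*$.

For $k=0,1,\dots$, use Tarski's procedure to check whether a controller of order $k$ stabilizes $\Sigma(\bar w)$, and whether $\mathcal T_k(\bar w)$ is infeasible. The first event proves informativity and occurs eventually if $\bar w<w_*$. The second proves $\bar w>w_*$ and occurs eventually in that case.

Since $\|\Psi_0\|\ge1$, the test $\mathcal T_0$ fails for large $\bar w$, which bounds $w_*$. Given an interval containing $w_*$, run the search in parallel at its two trisection points. At least one run halts, and it shortens the interval by at least a third. ∎

No efficiency is claimed for this algorithm.

## IV. Encoding Polynomial Equations in Noisy Data

Consider quadratic equations in an unknown vector $q(\lambda)$ of $m$ functions:

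$$\bar q'M_j(\lambda)\bar q=0,\quad j=1,\dots,J,\qquad \bar q=\begin{bmatrix}1\\q\end{bmatrix},\quad M_j(\lambda)=\sum_{k=0}^{\ell}M_{j,k}\lambda^k.\tag{8}$$

The matrices $M_{j,k}$ are real and indexed by $0,\dots,m$. We always include among the $M_j$ the $m$ skew-symmetric matrices for which $\bar p'M_j\bar q=p_i-q_i$, where $\bar p=[1\ p']'$. They do not change the solutions of (8).

We first turn (8) into a family of plants indexed by a disc. We then construct data that single out this family.

### A. A disc of plants

Identify $\mathbb C$ with $\mathbb R^2$, so that multiplication by $\delta\in\mathbb C$ and the map $\operatorname{Re}$ are real matrices. Put $N=2J(m+1)+1$. The state has four parts:

- a ring $s_1,\dots,s_N\in\mathbb C$;
- a chain $c_1,\dots,c_{2J}\in\mathbb C^{m+1}$;
- a delay line $d_0,\dots,d_\ell\in\mathbb R^{m+1}$, with $d_0=(b_0,\dots,b_m)'=b$;
- one idle coordinate $z\in\mathbb R$.

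The inputs are $u_0,\dots,u_m$. The outputs are $y_0=\operatorname{Re}s_N$ and $y_i=b_i$ for $i=1,\dots,m$. With $d_{\ell+1}=0$, the dynamics are

$$\begin{aligned}
s_1^+&=\delta s_N+u_0+b_0, & s_{i+1}^+&=\delta s_i,\\
c_1^+&=\delta\,(\operatorname{Re}s_N,u_1,\dots,u_m)', & c_{i+1}^+&=\delta\operatorname{Re}c_i,\\
d_k^+&=d_{k+1}+\sum_{j=1}^JM_{j,k}\operatorname{Re}c_{J+j},\qquad & z^+&=0.
\end{aligned}\tag{9}$$

Denote this real plant by $(\Theta_\delta,C)$, with $\Theta_\delta=[A_\delta\ B_\delta]$. It depends affinely on $(\operatorname{Re}\delta,\operatorname{Im}\delta)$, and $C$ has full row rank.

For $|\delta|=1$, the ring has its poles on the unit circle. The next lemma shows that a controller serving the whole disc cannot move them, and that this forces (8). The argument combines Huang's test for two-dimensional filters [16] with the idea behind the spectral maximum principle [17].

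**Lemma 1 (Controllers contain solutions).** Suppose that

$$K=\begin{bmatrix}\kappa&p'\\q&K_+\end{bmatrix},\qquad\kappa\text{ scalar},$$

is tempered for $(\Theta_\delta,C)$ for all $|\delta|<1$. Then $K$ is holomorphic on $\mathbb D$, $\kappa=0$, $p=q$, and $q$ solves (8).

*Proof.* **Step 1: $K$ is holomorphic.** At $\delta=0$, no input reaches an output. Hence $C\Psi_x=C(I-\lambda A_0)^{-1}$, and $K=\Psi_u(I-\lambda A_0)C^\dagger$.

**Step 2: the closed-loop determinant.** Put $\mu_1=\delta\lambda$, $\mu_2=\bar\delta\lambda$ and $\xi=(\mu_1+\mu_2)/2$. The ring has determinant $P$, and its transfer function from $u_0+b_0$ to $y_0$ is $Q/P$, where

$$P=(1-\mu_1^N)(1-\mu_2^N),\qquad Q=\frac\lambda2\Big[\mu_1^{N-1}(1-\mu_2^N)+\mu_2^{N-1}(1-\mu_1^N)\Big].$$

The chain and the delay line contain no internal loop. They give $b=\mathcal M\,(y_0,u_1,\dots,u_m)'$, with

$$\mathcal M(\lambda,\xi)=\lambda\sum_{j=1}^J\xi^{J+j}M_j(\lambda).$$

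With $\bar K=\operatorname{diag}(0,K_+)$, the remaining closed-loop equations are

$$b=\mathcal M(\bar qy_0+\bar Kb),\qquad u_0+b_0=\kappa y_0+\bar p'b.$$

Eliminating $b$ yields

$$\det\big(I-\lambda(A_\delta+B_\delta KC)\big)=Pg-Qh,\tag{10}$$

where

$$g=\det(I-\mathcal M\bar K),\qquad h=\kappa g+\bar p'\operatorname{adj}(I-\mathcal M\bar K)\,\mathcal M\bar q.$$

Both $g$ and $h$ are polynomials in $\xi$ of degree at most $2J(m+1)<N$, with coefficients holomorphic in $\lambda$.

For $|\delta|<1$, (10) equals $1/\det\Psi_x$, so it has no zero in $\mathbb D$. It equals one at $\lambda=0$. By Hurwitz's theorem, it has no zero in $\mathbb D$ for $|\delta|=1$ either.

**Step 3: the poles of the ring do not move.** Substitute

$$\lambda=\mu\zeta,\qquad\mu_1=\mu,\qquad\mu_2=\mu\zeta^2$$

in $Pg-Qh$, and call the result $F(\mu,\zeta)$. It is holomorphic on $\{|\mu\zeta|<1\}$, and

$$F(0,\zeta)=1,\qquad F(\mu,0)=1-\mu^N.$$

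For $|\zeta|=1$, the substitution corresponds to $\delta=\bar\zeta$. So $F\ne0$ when $|\mu|<1$ and $|\zeta|=1$. By the argument principle, the number of zeros of $F(\mu,\cdot)$ in $\mathbb D$ is the same for all $\mu\in\mathbb D$. It is zero at $\mu=0$. Therefore $F$ has no zero in $\mathbb D\times\mathbb D$.

Let $\omega^N=1$. Since $\omega$ is a simple zero of $F(\cdot,0)$, there is a holomorphic function $\mu(\zeta)$ near $\zeta=0$ with $\mu(0)=\omega$ and $F(\mu(\zeta),\zeta)=0$. It satisfies $|\mu(\zeta)|\ge1=|\mu(0)|$, so it is constant by the open mapping theorem. The identity theorem gives

$$F(\omega,\zeta)=0\qquad\text{for all }\zeta\in\mathbb D.\tag{11}$$

**Step 4: the equations.** At $\mu=\omega$, we have $P=0$ and $Q=\frac\lambda2\omega^{N-1}(1-\zeta^{2N})$. The latter is nonzero for $0<|\zeta|<1$. Thus, for $0<|\lambda|<1$, the polynomial $h(\lambda,\cdot)$ vanishes at all points

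$$\xi_\omega=\tfrac12(\omega+\lambda^2/\omega),\qquad\omega^N=1.$$

These $N$ points are distinct, because $2(\xi_\omega-\xi_{\tilde\omega})=(\omega-\tilde\omega)\big(1-\lambda^2/(\omega\tilde\omega)\big)$. Hence $h\equiv0$.

Setting $\xi=0$ gives $\kappa=0$. Then $h=\bar p'\mathcal M\bar q+O(\xi^{2J+2})$, and the coefficients of $\xi^{J+1},\dots,\xi^{2J}$ give $\bar p'M_j\bar q=0$ for every $j$. The skew-symmetric matrices give $p=q$, and (8) follows. ∎

The converse comes with a bound that does not depend on the order of the controller.

**Lemma 2 (Solutions give controllers).** For each $\Gamma>0$ there is $\eta>0$, computable from rational $\Gamma$ and $M_{j,k}$, with the following property. Let $q$ be a holomorphic solution of (8) with $\|q\|\le\Gamma$ on $\mathbb D$, and let

$$K=\begin{bmatrix}0&q'\\q&0\end{bmatrix}.$$

Then $K$ is tempered for every plant $(\Theta_\delta+\Xi,C)$ with

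$$|\delta|\le1,\qquad\|\Xi\|\le\eta(1-|\delta|).\tag{12}$$

If $q$ is rational, a minimal realization of $K$ stabilizes all these plants with $|\delta|<1$, and gives spectral radius one for $|\delta|=1$.

*Proof.* Here $g=1$ and $h=0$, so (10) equals $P$. Hence $K$ is tempered for $(\Theta_\delta,C)$ whenever $|\delta|\le1$. Denote the response by $\Psi^\delta$.

Fix $|\delta|<1$, $\lambda\in\mathbb D$ and a complex unit vector $f$. The vector $\Psi^\delta f$ solves the closed-loop equations with the forcing $f$ added to the state equations. Then $b=\mathcal M\bar qy_0+\tilde f$, where $\tilde f$ is the contribution of $f$ through the chain and the delay line. Its norm is bounded in terms of $J$, $\ell$ and the $\|M_{j,k}\|$.

By (8), the input to the ring is

$$u_0+b_0=\bar q'b=\bar q'\tilde f,$$

which does not involve $y_0$. The state matrix of the ring is $|\delta|$ times an orthogonal matrix. The ring state therefore has norm at most $\big(1+(1+\Gamma)\|\tilde f\|\big)/(1-|\delta|)$.

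All other states and inputs are obtained from $y_0$ and $f$ by finitely many multiplications by bounded matrices. This gives an explicit $\Gamma_1$, depending only on $\Gamma$ and (8), with

$$\|\Psi^\delta(\lambda)\|\le\frac{\Gamma_1}{1-|\delta|}.$$

Take $\eta=1/(2\Gamma_1)$. Then (12) implies $\|\lambda\Xi\Psi^\delta\|\le1/2$, and (4) shows that $K$ is tempered. For $|\delta|=1$, (12) forces $\Xi=0$.

If $q$ is rational, it has no pole in $\overline{\mathbb D}$, so a minimal realization of $K$ has Schur stable $A_c$. For $|\delta|<1$, the bound on $\Psi^\delta$ extends to $\overline{\mathbb D}$. The last claims now follow from (3), (4) and the formula for $P$. ∎

### B. Data that single out the disc

The set (12) is a thin lens around the disc of plants, and it narrows to zero at the rim. Finitely many noisy samples confine the plant to such a lens.

**Lemma 3 (Realization by one trajectory).** Let $\eta>0$ and $\bar v\ge0$. There are data satisfying Assumptions 2 and 4, of a length $T$ depending only on $n_x$ and $n_u$, such that:

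- (i) $C$ is the only consistent output matrix;
- (ii) $\varepsilon(\Theta_\delta)<1$ for $|\delta|<1$, and $\varepsilon(\Theta_\delta)=1$ for $|\delta|=1$;
- (iii) every $\Theta$ with $\varepsilon(\Theta)\le1$ has the form $\Theta_\delta+\Xi$ with (12).

If $\eta$, $\bar v$ and the $M_{j,k}$ are rational, then such data can be computed and are rational.

*Proof.* We use only the following structure of (9).

- We have $\Theta_\delta=\Theta_0+\delta G$, where the rational matrix $G$ maps into the complex coordinates of the state.
- The range of $G$ contains two vectors that are independent over $\mathbb C$.
- The unit vector $e_z$ of the idle coordinate is orthogonal to the complex coordinates, and $A_\delta e_z=0$.

Fix a rational $\theta>0$ with $\theta\|A_\delta\|\le1/4$ for $|\delta|\le1$. Let $\mathcal G=\{\delta G:\delta\in\mathbb C\}$, a real plane of matrices.

**Step 1: test directions.** Call a pair of rational vectors $(\varphi,\nu)$ *admissible* if

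$$G\varphi\ne0,\qquad\nu\perp\mathbb C\,G\varphi,\qquad\|\nu\|=1,\qquad\|\nu-e_z\|\le\theta.$$

We claim that the matrices $\nu\varphi'$ of admissible pairs span $\mathcal G^\perp$. They clearly lie in it.

Suppose that $\nu'\Delta\varphi=0$ for all admissible pairs. For fixed $\varphi$, the unit sphere of the rational subspace $(\mathbb C\,G\varphi)^\perp$ contains the rational point $e_z$. Its rational points are therefore dense, and the admissible $\nu$ span that subspace. Thus $\Delta\varphi=\delta(\varphi)G\varphi$ for some $\delta(\varphi)\in\mathbb C$.

If $G\varphi$ and $G\tilde\varphi$ are independent over $\mathbb C$, applying this to $\varphi+\tilde\varphi$ gives $\delta(\varphi)=\delta(\tilde\varphi)$. If they are dependent, compare both with a third vector. So $\delta(\cdot)$ is constant and $\Delta\in\mathcal G$, which proves the claim.

Find by enumeration a basis $\nu_i\varphi_i'$ of $\mathcal G^\perp$ made of admissible pairs, and a rational $\gamma>0$ with

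$$\max_i|\nu_i'\Xi\varphi_i|\ge\gamma\|\Xi\|\qquad\text{for all }\Xi\in\mathcal G^\perp.\tag{13}$$

The $\varphi_i$ span $\mathbb R^{n_x+n_u}$, since otherwise $\mathcal G$ would contain a matrix of rank one.

**Step 2: the trajectory.** Put $g_i=\|G\varphi_i\|$. Choose positive rational $\sigma_i,\tau_i$ with $\sigma_i^2g_i^2+\tau_i^2=1$. This conic has rational points arbitrarily close to $(0,1)$, so $\sigma_i$ can be as small as we wish.

For each $i$ and each sign, form a block of two samples:

$$\varphi(t)=\sigma_i\varphi_i,\qquad x(t+1)=\sigma_i\Theta_0\varphi_i\pm\tau_i\nu_i,\qquad u(t+1)=0.$$

Concatenate the blocks. Append a tail with zero state and one small pulse on each input channel, with $n_x$ zero inputs before and after each pulse. The input is then persistently exciting of order $n_x+1$, and $\Phi_0$ has full row rank.

Set $y(t)=Cx(t)\pm\bar ve_1$ at the first sample of each block, with the sign of the block, and $y(t)=Cx(t)$ elsewhere. Two balls of radius $\bar v$ whose centers are $2\bar v$ apart meet only at the midpoint. Since the $\varphi_i$ span, (i) follows.

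**Step 3: the disc is consistent.** On the transition inside a block, the squared residual of $\Theta_\delta$ is

$$\sigma_i^2|\delta|^2g_i^2+\tau_i^2=1-\sigma_i^2g_i^2(1-|\delta|^2).$$

For $|\delta|\le1$, we have $\|A_\delta\nu_i\|=\|A_\delta(\nu_i-e_z)\|\le1/4$. Hence all other residuals of $\Theta_\delta$ are at most $1/2$ once the $\sigma_i$ and the pulses are small. This proves (ii).

**Step 4: the consistent set is thin.** Let $\varepsilon(\Theta)\le1$, and write $\Delta=\Theta-\Theta_0=\delta G+\Xi$ with $\Xi\in\mathcal G^\perp$. The two blocks with index $i$ give $\|\sigma_i\Delta\varphi_i\mp\tau_i\nu_i\|^2\le1$. Equivalently,

$$\frac{2\tau_i}{\sigma_i}|\nu_i'\Xi\varphi_i|\le g_i^2-\|\Delta\varphi_i\|^2.$$

The right side is at most

$$2g_i\big(g_i-\|\Delta\varphi_i\|\big)\le2g_i\big((1-|\delta|)g_i+\|\Xi\|\|\varphi_i\|\big).$$

For the index attaining the maximum in (13), we obtain

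$$\Big(\frac{\gamma\tau_i}{\sigma_i}-g_i\|\varphi_i\|\Big)\|\Xi\|\le g_i^2(1-|\delta|).$$

Take every $\sigma_i$ so small that the bracket is at least $g_i^2/\eta$. Then $\|\Xi\|\le\eta(1-|\delta|)$, which also implies $|\delta|\le1$. ∎

Combining the lemmas gives the main result of this section.

**Theorem 4 (Encoding).** Given (8) and $\Gamma$, take $\eta$ from Lemma 2 and the data from Lemma 3. These data are generated by a plant satisfying Assumptions 1–3 with $\bar w=1$, and $w_*\le1$. Moreover:

1. If the data are informative at level $1$, then (8) has a solution in $\mathbb R(\lambda)^m$. Conversely, a rational solution bounded by $\Gamma$ on $\mathbb D$ makes them informative at level $1$.
2. If $w_*=1$, then (8) has a solution holomorphic on $\mathbb D$. Conversely, a holomorphic solution bounded by $\Gamma$ gives $w_*=1$.

*Proof.* Since $\varepsilon(\Theta_0)<1$, every minimal plant $(\Theta,C)$ with $\Theta$ close to $\Theta_0$ generates the data with admissible noise.

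Suppose that a controller stabilized all of $\Sigma(1)$. By Step 1 of Lemma 1, $K$ would be holomorphic near $\overline{\mathbb D}$, and (11) would extend to $|\zeta|=1$. By (3), the plants with $|\delta|=1$ would then have closed-loop eigenvalues on the unit circle, a contradiction. So $w_*\le1$.

In statement 1, the first claim follows from Remark 1 and Lemma 1. For the converse, a plant in $\Sigma(1)$ with $|\delta|=1$ equals $(\Theta_\delta,C)$, whose idle coordinate is uncontrollable. So every minimal plant in $\Sigma(1)$ has $|\delta|<1$, and Lemma 2 applies.

Statement 2 follows from the equivalence of (a) and (c) in Theorem 3, together with Lemmas 1 and 2. ∎

## V. Limits of Data-based Design

### A. Undecidability

Theorem 1 gives no bound on solutions, whereas Theorem 4 needs one in advance. The following lemma, proved in the Appendix, supplies it.

**Lemma 4 (Normalization).** From a polynomial system $\mathcal E$ over $\mathbb Z[\lambda]$, one can compute a system (8) with rational coefficients such that:

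- (i) if (8) has a solution in $\mathbb R(\lambda)^m$, then $\mathcal E$ has a solution in $\mathbb R(\lambda)$;
- (ii) if $\mathcal E$ has a solution in $\mathbb R(\lambda)$, then (8) has a rational solution with $q(0)=0$ and $|q_i|\le1$ on $\mathbb D$ for all $i$.

**Theorem 5 (Undecidability).** Fix a rational $\bar v\ge0$. Consider rational data that satisfy Assumption 4 and are generated under Assumptions 1–3 with $\bar w=1$. For each of the following requirements, no algorithm decides whether some controller (2) meets it:

- (a) it stabilizes every minimal plant in $\Sigma(1)$, which is Problem 1;
- (b) it stabilizes every plant in $\Sigma(1)$ that satisfies the strict noise bound $\varepsilon(\Theta)<1$;
- (c) it gives spectral radius at most $\rho$ for every plant in $\Sigma(1)$, where $\rho\in(0,1]$ is any fixed rational number.

The same holds if $D_c=0$ is imposed. In each case, no computable function of the data bounds the least order of a suitable controller, when one exists.

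*Proof.* Given $\mathcal E$, apply Lemma 4, and construct the data of Theorem 4 with $\Gamma=m$.

Suppose that $\mathcal E$ is solvable. By Lemmas 4 and 2, one controller with $D_c=K(0)=0$ stabilizes every plant in $\Sigma(1)$ with $|\delta|<1$. The plants with $|\delta|=1$ are not minimal, have residual one, and get spectral radius one. So this controller meets (a), (b), and (c) with $\rho=1$.

Conversely, a controller meeting any of these three requirements is tempered for $(\Theta_\delta,C)$ for all $|\delta|<1$. For (a), this uses Remark 1. Its transfer function is rational, so Lemmas 1 and 4 show that $\mathcal E$ is solvable. Theorem 1 now gives undecidability.

For general $\rho$, apply Lemma 3 to the family $\rho\Theta_\delta$, which has the structure listed in its proof, with $\rho\eta$ in place of $\eta$. Multiplying $A,B,A_c,B_c$ by $\rho$ multiplies $\mathcal A$ by $\rho$. This reduces (c) to the case $\rho=1$.

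At a fixed controller order, each requirement is decidable by Tarski's procedure. A computable bound on the order would therefore give an algorithm. ∎

**Remark 2 (Model-based form).** Lemmas 1, 2 and 4 do not involve data. They show that it is undecidable whether one controller (2) stabilizes all members of a given plant family that depends affinely on two constant real parameters in the open unit disc.

**Remark 3 (Scope).** The instances for (a) and (b) all have $w_*=1$. This follows from Theorem 4, because the system constructed in the Appendix always has a holomorphic solution bounded by $\Gamma$. What is undecidable is whether a controller of finite order attains the threshold, in agreement with Corollary 1.

One variant is not settled by Theorem 5: requiring Schur stability on the whole closed set $\Sigma(\bar w)$, including its non-minimal plants. The next theorem applies to that variant as well.

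### B. No exact SDP

Call a test *semialgebraic* if, for fixed dimensions and data length, it accepts a semialgebraic set of pairs (data, $\bar w$). This covers feasibility of any finite system of linear, bilinear or polynomial matrix inequalities whose size is determined by the dimensions and $T$. The coefficients may be formed from the data by arithmetic, pseudo-inverses, square roots and norms.

**Theorem 6 (The threshold is not semialgebraic).** Fix $\bar v\ge0$, and let $n_x=207$ and $n_u=n_y=4$. For a suitable $T$, the threshold $w_*$ is not a semialgebraic function on the data satisfying Assumptions 2 and 4. Consequently, no semialgebraic test accepts whenever $\bar w<w_*$ and rejects whenever $\bar w>w_*$.

The use of functions omitting two values follows Blondel and Gevers [8]. The encoding of Section IV makes them appear in a convex set of plants generated by data.

*Proof.* For $0<\alpha<1$ and $\beta>0$, consider the equations

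$$fq_2=1,\qquad(1-f)q_3=1,\qquad\text{where }f=\alpha+\beta\lambda+\lambda^2q_1.\tag{14}$$

Add the three skew-symmetric matrices and the trivial equation $0=0$. This gives a system (8) with $m=3$, $J=6$ and $\ell=2$. Then $N=49$, and (9) has $98+96+12+1=207$ states. Its matrices depend polynomially on $(\alpha,\beta)$. Let $T$ be the length in Lemma 3.

Let $\mathcal S$ be the set of pairs $(\alpha,\beta)$ for which there exist data of length $T$ such that:

- Assumptions 2 and 4 hold, and $C$ is consistent;
- $\varepsilon(\Theta_\delta)<1$ for all $|\delta|<1$;
- $w_*\ge1$.

If $w_*$ were semialgebraic, then $\mathcal S$ would be semialgebraic.

Let $(\alpha,\beta)\in\mathcal S$. By Theorem 3 and Lemma 1, (14) has a solution holomorphic on $\mathbb D$. Then $f$ omits $0$ and $1$, so $\beta\le L(\alpha)$.

Conversely, let $\beta<L(\alpha)$. The function $f(\lambda)=f_\alpha(\beta\lambda/L(\alpha))$ is holomorphic near $\overline{\mathbb D}$ and omits $0$ and $1$ there. It therefore gives a bounded solution of (14). Theorem 4, with $\Gamma$ a bound for this solution, shows that $(\alpha,\beta)\in\mathcal S$.

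Hence $L(\alpha)=\sup\{\beta:(\alpha,\beta)\in\mathcal S\}$ would be semialgebraic. This contradicts $L(\alpha)\sim2\alpha\log(1/\alpha)$.

Finally, a test as in the statement would express $w_*$ as the supremum of zero and the accepted levels, which is a semialgebraic function. ∎

**Remark 4 (Comparison with existing results).**

1. *Data-based SDPs.* Any semialgebraic test that accepts only informative data rejects, for some data, a whole interval of noise levels below $w_*$. The exactness results in [3]–[6] concern a common Lyapunov function and energy bounds, so they do not conflict with this.
2. *Controller order.* The threshold over controllers of order at most $k$ is semialgebraic. So for every $k$, there are data of the fixed size in Theorem 6 on which it is smaller than $w_*$. In particular, an observer-based controller of order $n_x$, as in [1], does not always tolerate the most noise, however its gains are chosen.
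3. *Robust control.* For rank-one parametric uncertainty, robustly stabilizing controllers admit a convex parameterization [18]. By Remark 2, two parameters entering with higher rank already make existence undecidable. To our knowledge, algorithmic undecidability was not previously known for linear dynamic output feedback under constant parametric uncertainty.

## VI. An Example

The following analytic example separates the value of the threshold from its attainment. For $|a|\le1/4$, consider

$$q^2=1+\lambda/2+a\lambda^2.$$

Here $m=1$, $J=2$ and $\ell=2$, so (9) has $41$ states, two inputs and two outputs. Take the data of Theorem 4 with $\Gamma=2$.

The right side has no zero in $\overline{\mathbb D}$, so it has a holomorphic square root bounded by $2$. Hence $w_*=1$ for every such $a$. The square root is rational exactly when $a=1/16$, in which case $q=\pm(1+\lambda/4)$.

All these data sets are therefore informative at every level below $1$ and at no level above $1$. At level $1$, they are informative only for $a=1/16$. In that case one stabilizing controller is

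$$u_0(t)=y_1(t)+\tfrac14y_1(t-1),\qquad u_1(t)=y_0(t)+\tfrac14y_0(t-1).$$

## VII. Conclusions

This paper studied stabilization by linear time-invariant output feedback from input-state-output data with pointwise bounded noise. Under two rank conditions, the noise threshold over all controller orders is computable. It is not semialgebraic, so no data-based SDP describes it exactly. At the threshold, the existence of a finite-order controller for all consistent minimal plants is undecidable.

The results do not cover time-varying or adaptive controllers, or energy bounds on the noise. Decidability of the variant in Remark 3 remains open.

## Appendix: Proof of Lemma 4

Introduce new unknowns for products, so that every equation $E(X)=0$ of $\mathcal E$ has degree at most two. Let $q=(X,Z,r,W)$, with three further scalar unknowns. Take the equations

$$Z^2E(X/Z)=0\quad\text{for each }E,\qquad(1+r)^2-1-\lambda/2=ZW.\tag{15}$$

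These have the form (8). The last one enforces $Z\ne0$ through an equation that has approximate roots but no exact root. A device of this kind is used for general rings in [19].

(i) The function $1+\lambda/2$ is not a square in $\mathbb R(\lambda)$. A rational solution of (15) therefore has $Z\ne0$, and $X/Z$ solves $\mathcal E$.

(ii) Write a solution of $\mathcal E$ as $X/Z$, with real polynomials $X_i$ and $Z\ne0$. Multiply them all by $c\lambda$ for a small $c>0$. They then vanish at $0$ and have modulus at most one on $\overline{\mathbb D}$.

Factor $Z=Z_1Z_2$ into real polynomials, with the zeros of $Z_1$ in $\overline{\mathbb D}$ and those of $Z_2$ outside it. Let $S(\lambda)=\sqrt{1+\lambda/2}$ with $S(0)=1$. It is holomorphic for $|\lambda|<2$, and $|S-1|\le1/2$ on $\overline{\mathbb D}$.

Hermite interpolation at the zeros of $Z_1$ gives $S=S_0+Z_1H$, where $S_0$ is a real polynomial and $H$ is holomorphic for $|\lambda|<2$ with real coefficients. Let $H_k$ be the Taylor polynomial of $H$ of degree $k$, and define

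$$r=S_0+Z_1H_k-1,\qquad W=\frac{(1+r)^2-1-\lambda/2}{Z}.$$

These functions are rational and satisfy (15). Moreover,

$$r=S-1+Z_1(H_k-H),\qquad W=\frac{(H_k-H)(1+r+S)}{Z_2}.$$

So $r(0)=W(0)=0$. As $k\to\infty$, we have $r\to S-1$ and $W\to0$ uniformly on $\overline{\mathbb D}$. For large $k$, both have modulus at most one there. ∎

Whether or not $\mathcal E$ is solvable, (15) has the holomorphic solution $(0,0,S-1,0)$, as used in Remark 3.

## References

[1] W. Liu, J. Sun, G. Wang, F. Bullo, and J. Chen, "Learning robust data-based LQG controllers from noisy data," arXiv:2305.01417, 2023.

[2] H. J. van Waarde, J. Eising, H. L. Trentelman, and M. K. Camlibel, "Data informativity: A new perspective on data-driven analysis and control," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[3] H. J. van Waarde, M. K. Camlibel, and M. Mesbahi, "From noisy data to feedback controllers: Nonconservative design via a matrix S-lemma," *IEEE Trans. Autom. Control*, vol. 67, 2022.

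[4] P. Kristović, A. Jokić, and M. Lazar, "Dynamic output-feedback controller synthesis for dissipativity and $H_2$ performance from noisy input-state data," arXiv:2507.06788, 2025.

[5] H. J. van Waarde, J. Eising, M. K. Camlibel, and H. L. Trentelman, "A behavioral approach to data-driven control with noisy input-output data," arXiv:2206.08408, 2022.

[6] L. Li, A. Bisoffi, C. De Persis, and N. Monshizadeh, "Controller synthesis from noisy-input noisy-output data," arXiv:2402.02588, 2024.

[7] A. Peregudin and N. T. Dinh, "Exact noise limits for bounded scalar stabilization experiments," arXiv:2609.39895, 2026.

[8] V. Blondel and M. Gevers, "Simultaneous stabilizability of three linear systems is rationally undecidable," *Math. Control Signals Syst.*, vol. 6, 1993.

[9] V. D. Blondel and J. N. Tsitsiklis, "The boundedness of all products of a pair of matrices is undecidable," *Syst. Control Lett.*, vol. 41, 2000.

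[10] Z. Liu, "Computational complexity of static output feedback stabilization," arXiv:2610.00390, 2026.

[11] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[12] J. Denef, "The Diophantine problem for polynomial rings and fields of rational functions," *Trans. Amer. Math. Soc.*, vol. 242, pp. 391–399, 1978.

[13] L. V. Ahlfors, *Conformal Invariants: Topics in Geometric Function Theory*, ch. 1. McGraw-Hill, 1973.

[14] A. Tannenbaum, "Feedback stabilization of linear dynamical plants with uncertainty in the gain factor," *Int. J. Control*, vol. 32, 1980.

[15] Y.-S. Wang, N. Matni, and J. C. Doyle, "A system-level approach to controller synthesis," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[16] T. S. Huang, "Stability of two-dimensional recursive filters," *IEEE Trans. Audio Electroacoust.*, vol. 20, 1972.

[17] B. Aupetit, *A Primer on Spectral Theory*. Springer, 1991.

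[18] A. Rantzer and A. Megretski, "A convex parameterization of robustly stabilizing controllers," *IEEE Trans. Autom. Control*, vol. 39, 1994.

[19] L. Moret-Bailly, "Sur la définissabilité existentielle de la non-nullité dans les anneaux," *Algebra Number Theory*, vol. 1, 2007.
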